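\documentclass[a4paper,USenglish,cleveref,autoref,thm-restate]{lipics-v2021}
\hideLIPIcs
\nolinenumbers

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{{\mathbb R}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\one}{\mathbf 1}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\sqn}[1]{\norm{#1}^2}

\title{The Round Complexity of Nonuniformly Convex Consensus Optimization over Slowly Time-Varying Networks}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Nonuniformly Convex Consensus Optimization over Slowly Time-Varying Networks}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc[500]{Theory of computation~Distributed algorithms}
\keywords{Decentralized optimization, slowly time-varying graphs, flooding time, lower bounds}

\begin{document}
\maketitle

\begin{abstract}
Yarmoshik and Klimenko showed that consensus optimization over a time-varying network with $n$ nodes and condition number $\chi$ can require $\Omega(\chi\log\frac n\chi\cdot\sqrt{\kappa_g}\log\frac1\eps)$ rounds, where $\kappa_g$ is the condition number of the global objective. They asked whether such a bound persists when few edges may change between rounds. We answer this up to constant factors in their model (first-order span algorithms with unrestricted message length), for all $n\ge\chi$ and all $\chi$ above an absolute constant. With at most $n$ nodes and at most $k$ edge changes per round, the factor $\chi\log\frac n\chi$ is replaced by
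\[
\chi\log\bigl(1+\min\{k,n/\chi\}\bigr)+\sqrt\chi\,\log n .
\]
So $n/\chi$ changes per round give the full lower bound, even on unweighted graphs of bounded degree, while one change per round gives only $\chi+\sqrt\chi\log n$. We also obtain matching bounds for networks that change once every $\tau\le\sqrt\chi$ rounds and, when the local functions are convex, in terms of the ratio of local to global smoothness. The upper bounds rest on an extension of the spectral diameter bound to changing graphs, and on a long-message protocol that averages to accuracy $\delta$ in $O(\chi\log(1+k)+\sqrt\chi\log\frac1\delta)$ rounds, whatever the size of the network.
\end{abstract}

\section{Introduction}

In consensus optimization each node $i$ of a network with node set $V$ owns a function $f_i$. The nodes talk only to their current neighbors, and each of them has to approximate the minimizer $x^*$ of
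\begin{equation}\label{eq:prob}
f(x)=\frac1{|V|}\sum_{i\in V}f_i(x).
\end{equation}
In the \emph{nonuniform} setup $f$ is $L_g$-smooth and $\mu_g$-strongly convex, but the $f_i$ need not be strongly convex, and their smoothness constant $L_l$ may be far above $L_g$. Bounds on the number of communication rounds then consist of $\sqrt{\kappa_g}\log\frac1\eps$, where $\kappa_g=L_g/\mu_g$, times a network factor.

For uniform problems on a static network with condition number $\chi$ the network factor is $\sqrt\chi$ \cite{scaman}. Two effects are known to increase it. Nonuniformity multiplies it by $\log\frac{L_l}{L_g}$, as announced in \cite{KKRY}. Time variation turns $\sqrt\chi$ into $\chi$ \cite{kovalev}, and two edge changes per round are already enough for this \cite{metelev2}. Yarmoshik and Klimenko \cite{YK} proved that the effects can multiply: the factor can be as large as $\chi\log\frac{L_l}{L_g}$, or $\chi\log\frac n\chi$ in terms of the number $n$ of nodes.

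Their network changes $\Omega(n)$ edges in every round, and they asked whether a similar bound holds for slowly time-varying networks. Each effect on its own needs at most two changes per round, so one might expect a positive answer. We show that with a bounded number of changes the two effects \emph{add} instead of multiplying, and we determine the whole transition between the sum and the product.

\subsection{Contribution}

Call a network \emph{$(k,\tau)$-slow} if its graph changes only after rounds $\tau,2\tau,\ldots$, and each time at most $k$ edges in total are inserted or deleted. Throughout the paper $C_0$ is a sufficiently large absolute constant, $n,k,\tau$ are integers, and
\begin{equation}\label{eq:range}
n\ge\chi\ge C_0,\qquad k\ge0,\qquad 1\le\tau\le\sqrt\chi .
\end{equation}
A network is \emph{admissible} if it is $(k,\tau)$-slow, has at most $n$ nodes, and has condition number at most $\chi$. For $r\ge2$ put
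\begin{equation}\label{eq:Phi}
\Phi(r)=\frac\chi\tau\,\log\Bigl(1+\min\Bigl\{k\tau,\ \frac{n\tau}\chi,\ r\Bigr\}\Bigr)+\sqrt\chi\,\log\min\{n,r\}.
\end{equation}
We use the model of distributed first-order algorithms from \cite{YK}, in which a node may send its whole memory in one round (\Cref{sec:model}).

\begin{theorem}\label{thm:main}
Assume \eqref{eq:range}, $\kappa_g\ge4$ and $0<\eps\le\frac12$. Let $N_\cG$ be the optimal worst-case number of rounds in which a distributed first-order algorithm finds an $\eps$-solution over admissible networks.
\begin{enumerate}
\item If the $f_i$ are only required to be differentiable, then
\[
N_\cG=\Theta\Bigl(\Phi(n)\,\sqrt{\kappa_g}\,\log\frac1\eps\Bigr).
\]
\item If the $f_i$ are convex and $L_l$-smooth, where $L_l\ge C_0L_g$, then
\[
N_\cG=\Theta\Bigl(\Phi(n)+\Phi\Bigl(\frac{L_l}{L_g}\Bigr)\sqrt{\kappa_g}\,\log\frac1\eps\Bigr).
\]
\end{enumerate}
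The lower bounds hold for convex quadratics and for Laplacians of simple unweighted graphs of bounded degree. The algorithms evaluate $O(\sqrt{\kappa_g}\log\frac1\eps)$ gradients per node.
\end{theorem}

The function $\Phi$ also governs the two basic communication tasks, which are defined in \Cref{sec:prelim}.

\begin{theorem}\label{thm:net}
Assume \eqref{eq:range}. The largest flooding time of an admissible network is $\Theta(\Phi(n))$. For $0<\delta\le1/C_0$, the worst-case number of rounds needed for $\delta$-averaging with unrestricted messages is $\Theta(\Phi(1/\delta))$.
\end{theorem}

The question of \cite{YK} concerns $\tau=1$. For $n\ge2\chi$ and $\chi\to\infty$, \Cref{thm:main} shows that their bound remains valid if and only if $\log(1+k)=\Omega(\log\frac n\chi)$. For a constant $k\ge1$ we have
\[
\Phi(r)=\Theta\bigl(\chi+\sqrt\chi\log r\bigr)\qquad(2\le r\le n).
\]
In that case nonuniformity costs only a constant factor as long as $L_l/L_g\le e^{\sqrt\chi}$. At $n\approx e^{\sqrt\chi}$ the network factor is $\chi$, compared with $\chi^{3/2}$ when changes are unrestricted. Averaging takes $O(\chi+\sqrt\chi\log\frac1\delta)$ rounds, so the cost $\chi$ found in \cite{metelev2} is paid once and further accuracy comes at the static rate. At $\tau=\lfloor\sqrt\chi\rfloor$ all bounds have the same order as for $k=0$, which is why \eqref{eq:range} stops there.

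\section{Related Work}

The optimal rates in the uniform setup are due to Scaman et al.\ \cite{scaman} for static networks and to Kovalev et al.\ \cite{kovalev} for time-varying ones. In the nonuniform static setup, Mudag \cite{mudag} attains the network factor $\sqrt\chi\log\frac{L_l}{\mu_g}$, even for nonconvex $f_i$. The lower bounds of \cite{KKRY} and \cite{YK} correspond to the two extreme cases $k=0$ and $k\ge n/\chi$, $\tau=1$ of \Cref{thm:main}.

Metelev et al.\ \cite{metelev1} proved lower bounds under a budget on edge changes. The sequel \cite{metelev2} reached the network factor $\Omega(\chi)$ with two changes per round, using weighted Laplacians. Neither paper studies the dependence on $L_l/L_g$. An accelerated protocol that abandons failed links is given in \cite{metelev1}. It needs a connected subgraph that never fails, and its rate depends on the spectral gap of that subgraph.

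The closest upper bound is due to Dvinskikh et al.\ \cite{wave}. By restarting Chebyshev iterations they average in $O((\sqrt\chi+\chi/\tau)\log\frac1\delta)$ rounds when detected changes of any size are $\tau$ rounds apart. Their protocol sends one vector per round. They also treat changes that are small in operator norm, which an edge change in a bounded-degree graph is not. We use their restarted iteration when $1/\delta\le\min\{k\tau,n\tau/\chi\}$. \Cref{thm:net} shows that it is optimal in this range, and gives the optimal rate for long messages outside it.

The bound $O(\sqrt\chi\log n)$ on the diameter of a static graph goes back to Alon and Milman \cite{AM}, and its proof by Chebyshev polynomials is in \cite{CFM}. Flooding in dynamic graphs is commonly bounded through the expansion of single snapshots \cite{CMPS}, which cannot detect a budget on changes. Delaying a flood by moving nodes one at a time from an uninformed hub to an informed one is the idea of the spooling graph \cite{DFGN,MPS}, and our gadget is a variant of it.

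Our optimization method combines Nesterov's scheme \cite{nesterov} with averaging of gradient increments, as in gradient tracking \cite{NOS,mudag}. Paying for tracking errors with Bregman divergences is familiar from the uniform setup \cite{kovalev,LiLin}. We need a new variant because our averaging protocol does not preserve the mean exactly.

\section{Preliminaries}\label{sec:prelim}
\subsection{Basic Definitions}

\textbf{Objectives.} The variable $x$ lies in a real Hilbert space. As usual, the lower bounds use the sequence space $\ell_2$. A function is $L$-smooth if its gradient is $L$-Lipschitz, and $\mu$-strongly convex if it stays convex after subtracting $\frac\mu2\sqn x$. An \emph{$\eps$-solution} gives each node a point within distance $\eps\norm{x^*}$ of $x^*$. We write $\avg_i$ for the mean over $i\in V$.

\smallskip\noindent
\textbf{Networks.} A network is a sequence $\cG$ of undirected graphs $G^{(t)}$ on $V$, $|V|\ge2$, with symmetric matrices $W^{(t)}$ such that $W^{(t)}\one=0$ and $W^{(t)}_{ij}=0$ for distinct nonadjacent $i,j$. It has condition number at most $\chi$ if, after scaling, the eigenvalues of every $W^{(t)}$ on $\one^\perp$ lie in $[1/\chi,1]$. We always use this scaling. Every $G^{(t)}$ is then connected. Slowness restricts only the graphs, and the weights may change freely. A \emph{window} is an interval of rounds, and the windows $\{j\tau+1,\ldots,(j+1)\tau\}$ are called \emph{blocks}. We put $J=\one\one^\top/|V|$.

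\smallskip\noindent
\textbf{Infection.} Node $i$ \emph{reaches} node $j$ in a window if a token that crosses at most one current edge per round can get from $i$ to $j$ within the window. A set $S$ reaches $T$ if some node of $S$ reaches some node of $T$. Following \cite{YK}, we call the nodes reached so far from a given source \emph{infected}. The \emph{flooding time} is the least $m$ such that every node reaches every node in every window of $m$ rounds.

\smallskip\noindent
\textbf{Expanders.} The \emph{energy} of a real function $x$ on a graph is $\cE=\sum_{uv}(x_u-x_v)^2$, summed over the edges. We use one standard fact \cite{HLW}: for every power of two $p$ there is a simple graph on $p$ nodes, with degrees bounded by an absolute constant, on which $\sum_vx_v^2\le C_e\cE$ whenever $\sum_vx_v=0$. Here $C_e$ is an absolute constant.

\smallskip\noindent
\textbf{Chebyshev polynomials.} Let $\mathsf T_m,\mathsf U_m$ be the Chebyshev polynomials of the first and second kind, and set
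\[
\sigma(\lambda)=\frac{\chi+1-2\chi\lambda}{\chi-1},\qquad
\theta=\log\frac{\sqrt\chi+1}{\sqrt\chi-1}\ge\frac2{\sqrt\chi},\qquad
q_m(\lambda)=\frac{\mathsf T_m(\sigma(\lambda))}{\cosh m\theta}.
\]
The map $\sigma$ sends $[1/\chi,1]$ onto $[-1,1]$, and $\sigma(0)=\cosh\theta$. Hence $q_m(0)=1$, $|q_m|\le1$ on $[0,1]$, and
\begin{equation}\label{eq:cheb}
|q_m(\lambda)|\le\min\Bigl\{\frac1{1+2m^2/\chi},\ 2e^{-m\theta}\Bigr\}\qquad\text{for }\lambda\in[1/\chi,1].
\end{equation}
Markov's inequality for polynomials gives $|q_m'|\le2m^2$ on $[0,1]$, so $1-q_m(\lambda)\le2m^2\lambda$ there.

\subsection{Computation Model}\label{sec:model}

\textbf{Distributed first-order algorithms.} As in \cite[Section 3.2]{YK}, the memory of a node is a linear subspace, initially $\{0\}$. A local step adds to the memory of $i$ the gradients of $f_i$ at points of that memory. A communication round adds the memories of the current neighbors. Only communication rounds are counted.

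Our lower bounds hold even if the whole network sequence is known in advance. Our algorithms are deterministic and need only local knowledge of it. Nodes have distinct identifiers and know $|V|$, the round number, and the parameters in \Cref{thm:main}. In round $t$ a node sees its own edges and its own row of $W^{(t)}$, and it may forward such observations along with vectors.

\smallskip\noindent
\textbf{Averaging.} A \emph{$\delta$-averaging} protocol may be started in any round, with a vector $v_j$ at each node $j$. It ends with node $i$ holding $\sum_jQ_{ij}v_j$, where $\norm{Q-J}\le\delta$ in the spectral norm. The matrix $Q$ may depend on the network and on the starting round. Necessarily $Q_{ij}=0$ unless $j$ reaches $i$ during the protocol.

\section{Main Result}

The lower bounds of \cite{KKRY,YK} put a delaying gadget into every edge of an expander. The rotating stars of \cite{YK} have large degree, so the graph must be patched, and both the stars and the patch are rebuilt in every round. We use a bounded-degree gadget that changes one edge at a time and needs no patch. The gadgets are arranged in levels of doubling capacity, and only the level at the front of the infection moves. The budget $k$ is exhausted when about $k\chi$ nodes are infected.

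\Cref{sec:speed} shows that no network does better. Once the infected set is much larger than $k\chi$, the nodes that lose an edge can be discarded at little spectral cost, and the infection speeds up to its static rate. \Cref{sec:alarm,sec:method} then remove the dependence on $n$ from the cost of an iteration.

\subsection{Graph Construction}

Let $w\le\ell$ and $h$ be powers of two, with $\ell\ge2$. A \emph{cable} consists of two complete binary trees with $w$ leaves each, whose leaves are matched by $w$ disjoint paths of $\ell$ edges. The two roots are its left and right ends. They are joined by $w$ shortest paths, which we call \emph{routes}.

A \emph{conveyor} of width $w$ from $a$ to $b$ consists of $h$ cables and two complete binary trees with $h$ leaves each: the left \emph{rack}, rooted at $a$, and the right rack, rooted at $b$. In \emph{state} $c\in\{1,\ldots,h\}$ these parts are connected as follows.
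\begin{itemize}
\item The left end of cable $c$ is joined to $a$, and its right end is joined to $b$.
\item For $i<c$, the left end of cable $i$ is joined to leaf $i$ of the left rack.
\item For $i>c$, the right end of cable $i$ is joined to leaf $i$ of the right rack.
\end{itemize}
A cable has $w(\ell+3)-2$ nodes. So a conveyor has at most $4hw\ell$ nodes, of which at least $hw\ell$ lie in cables.

Passing from state $c$ to state $c+1$ takes three insertions and three deletions. To \emph{run} a conveyor, we take it from state $1$ to state $h$ by changing one edge after each block, doing the insertions first in each transition. A run lasts $6h-5\ge h$ blocks. Every graph in it contains the graph of some state.

\begin{claim}\label{clm:delay}
Let $\ell\ge11\tau$. Then $a$ does not reach the right rack through the conveyor during a run.
\end{claim}
\begin{proof}
The first infection of the right rack would have to enter some cable $c$ at its left end and leave it at its right end, which takes more than $\ell$ rounds. Number the blocks of the run from $0$, so that state $c$ is block $6(c-1)$. Cable $c$ has an edge to the left rack only in blocks after $6(c-2)$, and an edge to the right rack only in blocks before $6c$. This leaves at most $11\tau\le\ell$ rounds.
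\end{proof}

\begin{claim}\label{clm:conveyor}
Let $x$ have energy $\cE$ on a conveyor in any state, and put $\xi=\sqrt{\ell\cE/w}$. Then $|x_a-x_b|\le4\xi$, and the mean of $(x_v-x_b)^2$ over the nodes of the conveyor is at most $64\xi^2$.
\end{claim}
\begin{proof}
The \emph{variation} of a path is the sum of $|x_u-x_v|$ over its edges. Suppose a random path contains each edge $e$ with probability $\pi_e$, and the sum of $\pi_e$ along the path is always at most $\Lambda$. By Cauchy--Schwarz, the squared variation is at most $\Lambda\sum_{uv\in\text{path}}(x_u-x_v)^2/\pi_{uv}$. Its expectation is therefore at most $\Lambda$ times the energy on the edges with $\pi_e>0$.

For a uniform root-to-leaf path in a rack we can take $\Lambda=1$. For a uniform route in a cable we can take $\Lambda=2+\ell/w\le3\ell/w$. So the root mean square variation is at most $\xi$ for a rack path or a single edge, and at most $2\xi$ for a route. Crossing the cable that joins $a$ to $b$ gives $|x_a-x_b|\le4\xi$.

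A uniform node of a given depth in a rack lies on a uniform rack path. For such a node the root mean square of $x_v-x_b$ is at most $5\xi$. A uniform cable node at a given position along the routes lies on a uniform route of a uniform cable $i$. It is joined to $a$ or $b$ by part of that route, one edge, and possibly the path to leaf $i$ in one of the racks. The racks are edge-disjoint, so this last piece has mean squared variation at most $\cE$. The root mean square of $x_v-x_b$ is thus at most $2\xi+\xi+\xi+4\xi$.
\end{proof}

We now assemble conveyors into levels $j=0,\ldots,H+1$, where $H\ge1$. Level $j$ has
\[
p_j=\max\{1,2^j/\ell\}\quad\text{conveyors of width}\quad w_j=\min\{2^j,\ell\},
\]
so that $p_jw_j=2^j$. For $j\ge1$, the node $b$ of each conveyor of level $j-1$ is the node $a$ of $p_j/p_{j-1}\in\{1,2\}$ conveyors of level $j$. A fixed expander is placed on the nodes $b$ of the last level. Let $S$ and $T$ be the node sets of levels $0$ and $H+1$. Then
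\begin{equation}\label{eq:sizes}
|V|\le16h\ell\,2^H,\qquad|S|\ge h\ell\ge\frac{|V|}{16\cdot2^H},\qquad|T|\ge2^{H+1}h\ell\ge\frac{|V|}8 .
\end{equation}
The graph is simple and its degrees are bounded by an absolute constant, also during runs.

\begin{lemma}\label{lem:gap}
There is an absolute constant $C_1\ge16$ such that the Laplacians of these graphs have condition number at most $C_1h\ell^2$, wherever each conveyor is in its run.
\end{lemma}
\begin{proof}
The largest eigenvalue is at most twice the maximum degree. Adding edges does not decrease the second eigenvalue, so we may assume that every conveyor is in a state. Let $x\in\R^V$ have energy $\cE$, of which $\cE_j$ lies in the conveyors of level $j$. Shift $x$ by a constant so that it has mean zero on the expander. It suffices to show $\sqn x=O(h\ell^2\cE)$.

Let $y_j$ be the root mean square of $x_b$ over the conveyors of level $j$, and let $Y_j=2^jy_j^2$. The expander gives $Y_{H+1}\le\ell p_{H+1}y_{H+1}^2\le C_e\ell\cE$. By \Cref{clm:conveyor} and the triangle inequality, $y_{j-1}\le y_j+4\sqrt{\ell\cE_j/2^j}$. Since $(y+z)^2\le\frac32y^2+3z^2$, we get
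\[
Y_{j-1}\le\tfrac34Y_j+24\ell\cE_j,\qquad\text{and hence}\qquad\sum_jY_j\le(4C_e+96)\,\ell\cE .
\]
Now use $x_v^2\le2x_b^2+2(x_v-x_b)^2$ and \Cref{clm:conveyor} in each conveyor. The sum of $x_v^2$ over level $j$ is at most $8h\ell Y_j+512h\ell^2\cE_j$. Summing over $j$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:network}
For every $r\ge C_0$ there are an admissible network given by Laplacians of simple bounded-degree graphs, disjoint sets $S,T$ with $|S|\ge|V|/r$ and $|T|\ge|V|/8$, and an integer $\rho=\Omega(\Phi(r))$ with the following property. If time is cut into consecutive windows of $\rho$ rounds, then $S$ does not reach $T$ in the odd windows, and $T$ does not reach $S$ in the even ones.
\end{lemma}
\begin{proof}
It is enough to attain each term of \eqref{eq:Phi} separately.

\emph{The second term.} Take $h=1$, so that the graph is static. Let $\ell$ be the largest power of two with $C_1\ell^2\le\chi$, and let $H$ be maximal with $16\cdot2^H\le\min\{r,\sqrt n\}$. As $\ell\le\sqrt n$, \eqref{eq:sizes} gives $|V|\le n$ and $|S|\ge|V|/r$. The distance between $S$ and $T$ exceeds $\rho=H\ell=\Omega(\sqrt\chi\log\min\{n,r\})$.

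\emph{The first term.} We may assume $k\ge1$. Let $\ell$ be the power of two in $[11\tau,22\tau)$. If $C_1\ell^2>\chi$, then $\chi/\tau=O(\sqrt\chi)$, and the first term is at most a constant times the second. Otherwise let $h$ be the largest power of two with $C_1h\ell^2\le\chi$, so that $h\tau=\Omega(\chi/\tau)$. Let $H$ be maximal with
\[
2^H\le\min\{k\ell,\ n\ell/\chi,\ r/16\}.
\]
Then $H\ge1$ and $H=\Omega(\log(1+\min\{k\tau,n\tau/\chi,r\}))$. By \eqref{eq:sizes}, $|V|\le16h\ell^2n/\chi\le n$ and $|S|\ge|V|/r$.

Start with all conveyors in state $1$. In phase $j=1,\ldots,H$, run the conveyors of level $j$ in parallel and keep the others still. At most $p_H\le k$ edges change after each block. Let $S$ be infected initially. The nodes $b$ of level $j$ separate the later levels from the earlier ones. By induction and \Cref{clm:delay}, they are uninfected at the end of phase $j$. So $S$ does not reach $T$ in these $\rho=H(6h-5)\tau=\Omega(H\chi/\tau)$ rounds.

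Finally, play this sequence of $\rho$ graphs alternately forwards and backwards. No edge changes at a turning point, so the network is $(k,\tau)$-slow. If $T$ reached $S$ in a backward window, then $S$ would reach $T$ in a forward one.
\end{proof}

\subsection{Speed of Infection}\label{sec:speed}

From here on the network is an arbitrary admissible one, and $K=\min\{k\tau,n\tau/\chi\}$. Deleting a few edges can destroy the spectral gap. Deleting the corresponding rows and columns of the communication matrix is much less harmful.

\begin{claim}\label{clm:dirichlet}
Let $B\subsetneq V$, and let $A$ be the principal submatrix of $W=W^{(t)}$ on $V\setminus B$. The eigenvalues of $A$ lie in $[0,1]$, all but the smallest lie in $[1/\chi,1]$, and $\one^\top A\one\le|B|$.
\end{claim}
\begin{proof}
The first two statements follow from Cauchy interlacing. Since $W\one=0$, we have $\one^\top A\one=\one_B^\top W\one_B\le|B|$.
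\end{proof}

\begin{lemma}\label{lem:growth}
Consider a window of $m\le\sqrt\chi$ rounds with first graph $G$. Let $B$ contain an endpoint of every edge of $G$ that is absent in some round of the window. If $X$ does not reach $Y$ in the window, then
\[
|V|-|X|-|Y|\ \ge\ m^2\Bigl(\frac{\min\{|X|,|Y|\}}{6\chi}-2|B|\Bigr).
\]
\end{lemma}
\begin{proof}
The sets $X,Y$ are disjoint, so we may assume that $u=\min\{|X|,|Y|\}$ exceeds $|B|$. Take $A$ from \Cref{clm:dirichlet} for the first round of the window, and put $M=I-q_m(A)$. Then $0\preceq M\preceq2I$ and $M\preceq2m^2A$. By \eqref{eq:cheb} and $m^2\le\chi$, all eigenvalues of $M$ except possibly one are at least $2m^2/(3\chi)$.

Let $x,y,z$ be the indicator vectors of $X\setminus B$, of $Y\setminus B$, and of the rest of $V\setminus B$. The edges of $G-B$ are present throughout the window, so $G-B$ has no path of length at most $m$ from $X$ to $Y$. Thus $x^\top My=x^\top y=0$. It follows that the largest Rayleigh quotient of $M$ on the plane spanned by $x$ and $y$ is attained at $x$ or at $y$. By Courant--Fischer it is at least $2m^2/(3\chi)$. Since $x+y=\one-z$,
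\begin{align*}
\frac{2m^2}{3\chi}(u-|B|)&\le(x+y)^\top M(x+y)\le2\,\one^\top M\one+2z^\top Mz\\
&\le4m^2|B|+4(|V|-|X|-|Y|).
\end{align*}
Rearranging gives the lemma.
\end{proof}

\begin{lemma}\label{lem:flood}
The flooding time is $O\bigl(\frac\chi\tau\log(1+K)+\sqrt\chi\log|V|\bigr)$. In particular it is $O(\Phi(n))$.
\end{lemma}
\begin{proof}
Waiting for a block to begin costs less than $\tau\le\sqrt\chi$ rounds. Start an infection at one node at the beginning of a block, and let $u$ be the current number of infected nodes. We bound the time until $u>|V|/2$, and all statements below apply until that happens.

Consider a window of $p$ blocks with $p\tau\le\sqrt\chi$. Apply \Cref{lem:growth} with $X$ the infected set at its start, $Y$ the uninfected set at its end, and $|B|\le k(p-1)$. If $u\ge24k\chi(p-1)$, the window multiplies $u$ by at least $1+(p\tau)^2/(12\chi)$. Repeating such windows, we find that
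\begin{equation}\label{eq:double}
u\ \text{doubles within}\ \frac{13\chi}{p\tau}\ \text{rounds, provided}\ u\ge24k\chi(p-1)\ \text{and}\ p\tau\le\sqrt\chi .
\end{equation}
If $k=0$, take $p=\lfloor\sqrt\chi/\tau\rfloor$ throughout, so that each doubling costs at most $26\sqrt\chi$ rounds. If $k\ge1$, then $K\ge1$ and there are three stages.
\begin{itemize}
\item By connectivity, every round infects a new node. So $u\ge\chi/\tau$ after $O(\chi/\tau)$ rounds.
\item Then $\lceil\log_2(24K)\rceil$ doublings with $p=1$ give $u\ge24k\chi$, unless $u>|V|/2$ first. They cost $O(\frac\chi\tau\log(1+K))$ rounds.
\item For the subsequent doublings $j=0,1,\ldots$ take $p=\min\{2^j,\lfloor\sqrt\chi/\tau\rfloor\}$. By \eqref{eq:double}, doubling $j$ costs at most $13\chi/(2^j\tau)+26\sqrt\chi$ rounds. The total is $O(\chi/\tau+\sqrt\chi\log|V|)$.
\end{itemize}

The same estimate holds backwards in time for the set of nodes that reach a given target by the end of a given block. Here \Cref{lem:growth} is applied with $Y$ the current set and $X$ the complement of the enlarged one. Place the backward interval right after the forward one. The two resulting sets each contain more than half of $V$, so they intersect, and the source reaches the target.
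\end{proof}

\subsection{Alarm Procedure}\label{sec:alarm}

On very large networks flooding is too slow to be repeated in every iteration. We would like to apply $q_m$ to the matrix of \Cref{clm:dirichlet} instead, but the nodes have no time to agree on $B$. We therefore let each node use the part of $B$ that it has heard of.

Let $k\ge1$ and fix a window of $m$ rounds, with first graph $G$ and first matrix $W$. Each node sends out its input and its row of $W$, and forwards everything it receives. A node also sends out an \emph{alarm} with its identifier as soon as one of its edges in $G$ is absent. Let $B$ be the set of nodes that raise an alarm, so that $|B|\le\beta:=2km$. Let $B_i\subseteq B$ be the set of those whose alarm is known to $i$ at the end. Write $\Pi_i$ for the coordinate projection onto $V\setminus B_i$, and $W_i=\Pi_iW\Pi_i$. The output is defined by
\[
\text{row $i$ of }Q\ =\ \text{row $i$ of }q_m(W_i)\Pi_i .
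\]

\begin{claim}\label{clm:local}
Node $i$ can compute its output at the end of the window.
\end{claim}
\begin{proof}
If $i\in B_i$ the output is zero. Otherwise it depends only on the inputs and rows of the nodes within distance $m$ of $i$ in $G-B_i$. Let $i=u_0,u_1,\ldots$ be a path of length at most $m$ in that graph. We claim that each edge $u_ju_{j+1}$ is present in round $m-j$ of the window, so that the last node of the path reaches $i$. If $j$ is the least index for which this fails, then $u_j$ has raised an alarm by round $m-j$. The alarm follows the path to $i$ in rounds $m-j+1,\ldots,m$, which contradicts $u_j\notin B_i$.
\end{proof}

The rows of $Q$ come from different matrices, so the spectral theorem does not apply to $Q$. However, all of these matrices differ from $W$ only through the small set $B$, and this allows an estimate in the Frobenius norm.

\begin{lemma}\label{lem:alarm}
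If $\eta:=\sqrt{2\beta/|V|}\le1$, then $\norm{Q-J}\le50\,m^2\sqrt\beta\,(e^{-m\theta}+\eta)$.
\end{lemma}
\begin{proof}
The differences $a_j=\mathsf T_j(s)-\mathsf T_j(s')$ satisfy $a_{j+1}=2sa_j-a_{j-1}+2(s-s')\mathsf T_j(s')$, with $a_0=0$ and $a_1=s-s'$. Hence
\[
a_m=(s-s')\Bigl(\mathsf U_{m-1}(s)+2\sum_{j=1}^{m-1}\mathsf U_{m-1-j}(s)\mathsf T_j(s')\Bigr).
\]
With $\mathsf u_j=\mathsf U_{m-1-j}\circ\sigma$ and $\mathsf t_j=\mathsf T_j\circ\sigma$, this gives the polynomial identity
\[
q_m(\lambda)-q_m(\lambda')=\sum_{j=0}^{m-1}c_j\,\mathsf u_j(\lambda)\,(\lambda-\lambda')\,\mathsf t_j(\lambda'),\qquad|c_j|\le16e^{-m\theta}.
\]
Substitute left multiplication by $W$ for $\lambda$ and right multiplication by $W_i$ for $\lambda'$. These operators commute. Apply the result to $\Pi_i$, and put $P_i=I-\Pi_i$. Since $W\Pi_i-\Pi_iW_i=P_iW\Pi_i$, we obtain
\begin{equation}\label{eq:duhamel}
q_m(W)-q_m(W_i)\Pi_i=q_m(W)P_i+\sum_{j=0}^{m-1}c_j\,\mathsf u_j(W)P_i\cdot W\Pi_i\mathsf t_j(W_i).
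\end{equation}

We first bound the right factors uniformly in $i$. By \Cref{clm:dirichlet} and $|B_i|/(|V|-|B_i|)\le\eta^2$, the spectrum of $W_i$ lies in $[0,\eta^2]\cup[1/\chi,1]$. We have $|\mathsf t_j|\le e^{j\theta}$ on $[0,1]$ and $|\mathsf t_j|\le1$ on $[1/\chi,1]$. As $\Pi_iW^2\Pi_i\preceq W_i$,
\[
\norm{W\Pi_i\mathsf t_j(W_i)}\le\max_{\lambda\in\operatorname{spec}W_i}\sqrt\lambda\,|\mathsf t_j(\lambda)|\le1+\eta e^{j\theta}.
\]

For the left factors, let $P$ be the coordinate projection onto $B$. Replacing $P_i$ by $P$ does not decrease the norm of any row of $q_m(W)P_i$ or $\mathsf u_j(W)P_i$. A coordinate vector has a component of length $|V|^{-1/2}\le\eta$ along $\one$. Moreover $|\mathsf u_j|\le m$ on $[1/\chi,1]$ and $|\mathsf u_j(0)|\le me^{(m-j)\theta}$. Summing over the at most $\beta$ nonzero columns gives
\[
\norm{q_m(W)P}_F\le\sqrt\beta\,(2e^{-m\theta}+\eta),\qquad
\norm{\mathsf u_j(W)P}_F\le m\sqrt\beta\,(1+\eta e^{(m-j)\theta}).
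\]

Now take the norm of row $i$ in \eqref{eq:duhamel}, and then the Euclidean norm over $i$. Using $(1+\eta e^{(m-j)\theta})(1+\eta e^{j\theta})\le1+3\eta e^{m\theta}$, we get
\[
\norm{q_m(W)-Q}_F\le\sqrt\beta\,(2e^{-m\theta}+\eta)+16m^2\sqrt\beta\,(e^{-m\theta}+3\eta).
\]
Finally, $\norm{q_m(W)-J}\le2e^{-m\theta}$ by \eqref{eq:cheb}.
\end{proof}

\begin{lemma}\label{lem:average}
For every $r\ge2$ there is a $\frac1r$-averaging protocol with $O(\Phi(r))$ rounds.
\end{lemma}
\begin{proof}
If $k=0$, either flood the inputs or apply $q_m(W)$ with $m=O(\sqrt\chi\log r)$, whichever is faster. Now let $k\ge1$.

If $r\le K$, apply $q_\tau(W)$ in every block, where $W$ is the first matrix of the block, as in \cite{wave}. This fixes $\one$ and contracts $\one^\perp$ by the factor $(1+2\tau^2/\chi)^{-1}$. So $O(\frac\chi\tau\log r)=O(\Phi(r))$ rounds suffice.

If $r>K$, put $R=k\chi r$. Bernoulli's inequality gives $\frac\chi\tau\log(1+K)\ge\sqrt\chi\log(1+K\sqrt\chi/\tau)$. Since $n/\sqrt\chi\ge\sqrt n$, it follows that
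\begin{equation}\label{eq:budget}
\Phi(r)\ge\sqrt\chi\,\log\Bigl(\min\{n,r\}\cdot\min\Bigl\{k\sqrt\chi,\frac n{\sqrt\chi}\Bigr\}\Bigr)\ge\frac{\sqrt\chi}2\log\min\{n,R\}.
\end{equation}
If $|V|\le R^{14}$, flood the inputs. This takes $O(\Phi(r))$ rounds by \Cref{lem:flood} and \eqref{eq:budget}. Otherwise $R\le n$, and we run the alarm procedure with $m=\lceil3\sqrt\chi\log R\rceil$, which is $O(\Phi(r))$ by \eqref{eq:budget}. As $R\ge C_0$, we have $m\le R$, $\beta\le2R^2$, $e^{-m\theta}\le R^{-6}$ and $\eta\le2R^{-6}$. \Cref{lem:alarm} gives $\norm{Q-J}\le213R^{-3}\le1/r$.
\end{proof}

\subsection{From Averaging to Optimization}\label{sec:method}

The alarm procedure need not preserve the sum of its inputs, so ordinary gradient tracking would accumulate a bias. Instead we keep refining the average of each past gradient increment, to an accuracy that improves with its age.

\begin{lemma}\label{lem:method}
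Let the $f_i$ be convex and $L_l$-smooth, with $r=L_l/L_g\ge2$. For $\eps\le\frac12$, an $\eps$-solution can be found with $O(\Phi(n)+\Phi(r)\sqrt{\kappa_g}\log\frac1\eps)$ rounds and $O(\sqrt{\kappa_g}\log\frac1\eps)$ gradients per node.
\end{lemma}
\begin{proof}
In this proof $s$ and $t$ count iterations. Write $L=L_g$, $\nu=\mu_g/2$ and $\delta=1/(16r)$. From \eqref{eq:Phi}, $\Phi(r_0^a)\le a\Phi(r_0)$ for all $r_0\ge2$ and integers $a\ge1$. So by \Cref{lem:average} there is $m=O(\Phi(r))$ such that $\delta^a$-averaging takes at most $am$ rounds, for every integer $a\ge1$.

\emph{The reference sequence.} Put $\gamma_0=L$, $\alpha_t=\frac14\sqrt{\gamma_t/L}$ and $\gamma_{t+1}=(1-\alpha_t)\gamma_t+\alpha_t\nu$. Both sequences decrease, $\gamma_t\ge\nu$, and $\alpha_t\le\frac14$. Given vectors $\bar g_t$, define $x_0=z_0=0$ and
\begin{equation}\label{eq:ref}
\begin{aligned}
y_t&=(1-\alpha_t)x_t+\alpha_tz_t,\\
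\gamma_{t+1}z_{t+1}&=(1-\alpha_t)\gamma_tz_t+\alpha_t\nu y_t-\alpha_t\bar g_t,\\
x_{t+1}&=(1-\alpha_t)x_t+\alpha_tz_{t+1}.
\end{aligned}
\end{equation}
Let $\bar d_s=\bar g_s-\bar g_{s-1}$, with $\bar g_{-1}=0$. By linearity $y_t=\sum_{s<t}c_{t,s}\bar d_s$ for scalars $c_{t,s}$ known to all nodes. We claim that
\begin{equation}\label{eq:coef}
|c_{t,s}|\le\frac{(t-s)^2}{4L}.
\end{equation}
Indeed, $c_{t,s}$ is the value of $y_t$ when \eqref{eq:ref} is run on the scalars $\bar g_j=0$ for $j<s$ and $\bar g_j=1$ for $j\ge s$. Each step $j\ge s$ increases $\max\{|x_j|,|z_j|\}$ by at most $\alpha_j/\gamma_{j+1}\le1/(12L\alpha_j)$. As $\alpha_j$ decreases, $\alpha_j|z_{j+1}|\le(j+1-s)/(12L)$. Hence $|x_t|\le(t-s)^2/(12L)$ and $\alpha_t|z_t|\le(t-s)/(12L)$, which proves \eqref{eq:coef}.

\emph{The algorithm.} In iteration $t$, node $i$ forms a point $y_{i,t}$ and computes $g_{i,t}=\nabla f_i(y_{i,t})$ and $d_{i,t}=g_{i,t}-g_{i,t-1}$, with $g_{i,-1}=0$. In \eqref{eq:ref} we take $\bar g_t=\avg_ig_{i,t}$. In iteration $0$ we set $y_{i,0}=0$ and flood the gradients, so that every node learns $\bar d_0$. In each iteration $s\ge1$ the nodes launch a $\delta^a$-averaging of $(d_{i,s})_i$ for every later iteration $s+a$, and then communicate for $m$ rounds. All launched protocols run in parallel. For $t\ge1$ the query point is
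\[
y_{i,t}=c_{t,0}\bar d_0+\sum_{s=1}^{t-1}c_{t,s}\hat d_{i,s,t},
\]
where $\hat d_{i,s,t}$ is the output at node $i$ of the $\delta^{t-s}$-averaging launched in iteration $s$. This output is ready in time. After $t_*$ iterations, all gradients are flooded and every node outputs the exact vector $x_{t_*}$. The number of rounds is $O(\Phi(n)+mt_*)$.

Let $e_t^2=\avg_i\sqn{y_{i,t}-y_t}$ and $\Delta_s^2=\avg_i\sqn{d_{i,s}}$. By \eqref{eq:coef} and $a^2\le4^{a-1}$,
\begin{equation}\label{eq:err}
e_t\le\frac1{16L}\sum_{s=1}^{t-1}(4\delta)^{t-s}\Delta_s .
\end{equation}

\emph{The linear model.} Put $\hat f_t(x)=\avg_i[f_i(y_{i,t})+\langle g_{i,t},x-y_{i,t}\rangle]$ and $D_t=f-\hat f_t$. Since the $f_i$ are convex and $L_l$-smooth, \cite[Theorem 2.1.5]{nesterov} gives
\[
\frac1{2L_l}\avg_i\sqn{\nabla f_i(x)-g_{i,t}}\le D_t(x)\le\frac{L_l}2\avg_i\sqn{x-y_{i,t}}.
\]
Consequently
\begin{equation}\label{eq:breg}
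D_t(y_t)\le\tfrac12L_le_t^2,\qquad\text{and}\qquad\Delta_t^2\le4L_l\bigl(D_t(x_t)+D_{t-1}(x_t)\bigr)\quad\text{for }t\ge1 .
\end{equation}
The function $D_t$ is nonnegative, $L$-smooth and $2\nu$-strongly convex. Therefore
\begin{equation}\label{eq:model}
\frac\nu2\sqn{x-y_t}-D_t(y_t)\le D_t(x)\le L\sqn{x-y_t}+2D_t(y_t).
\end{equation}
The left inequality is strong convexity at the midpoint of $x$ and $y_t$, where $D_t\ge0$. The right one follows from smoothness and $\sqn{\nabla D_t(y_t)}\le2LD_t(y_t)$.

\emph{The potential.} Let $\Psi_t=f(x_t)-f(x^*)+\frac{\gamma_t}2\sqn{z_t-x^*}$. The point $z_{t+1}$ minimizes the $\gamma_{t+1}$-strongly convex function
\[
z\mapsto\alpha_t\Bigl(\hat f_t(z)+\frac\nu2\sqn{z-y_t}\Bigr)+(1-\alpha_t)\frac{\gamma_t}2\sqn{z-z_t}.
\]
Comparing its values at $z_{t+1}$ and $x^*$, and using the left side of \eqref{eq:model} at $x^*$, we get
\begin{multline*}
\alpha_t\hat f_t(z_{t+1})+(1-\alpha_t)\frac{\gamma_t}2\sqn{z_{t+1}-z_t}+\frac{\gamma_{t+1}}2\sqn{z_{t+1}-x^*}\\
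\le\alpha_t\bigl(f(x^*)+D_t(y_t)\bigr)+(1-\alpha_t)\frac{\gamma_t}2\sqn{z_t-x^*}.
\end{multline*}
We have $x_{t+1}-y_t=\alpha_t(z_{t+1}-z_t)$ and $\gamma_t=16L\alpha_t^2$. So the second term on the left is at least $2L\sqn{x_{t+1}-y_t}$, which by \eqref{eq:model} is at least $2D_t(x_{t+1})-4D_t(y_t)$. Since $\hat f_t$ is affine,
\[
f(x_{t+1})=D_t(x_{t+1})+(1-\alpha_t)\bigl(f(x_t)-D_t(x_t)\bigr)+\alpha_t\hat f_t(z_{t+1}).
\]
Together these give
\begin{equation}\label{eq:step}
\Psi_{t+1}\le(1-\alpha_t)\bigl(\Psi_t-D_t(x_t)\bigr)-D_t(x_{t+1})+\tfrac{17}4D_t(y_t).
\end{equation}
Let $\omega_t=\prod_{s<t}(1-\alpha_s)^{-1}$, so that $\omega_{t+1}\le\frac43\omega_t$. Multiply \eqref{eq:step} by $\omega_{t+1}$, sum over $t<t_*$, and apply \eqref{eq:breg}:
\[
\omega_{t_*}\Psi_{t_*}\le\Psi_0-\frac1{4L_l}\sum_{t=1}^{t_*-1}\omega_t\Delta_t^2+3L_l\sum_{t=0}^{t_*-1}\omega_te_t^2 .
\]
By \eqref{eq:err}, $\sqrt{\omega_t}\,e_t\le\frac1{16L}\sum_{s=1}^{t-1}(8\delta)^{t-s}\sqrt{\omega_s}\,\Delta_s$. The kernel of this convolution has sum at most $\delta/L=1/(16L_l)$. By Young's inequality, the last term above is at most $\frac3{256L_l}\sum_{t=1}^{t_*-1}\omega_t\Delta_t^2$. Hence $\omega_{t_*}\Psi_{t_*}\le\Psi_0\le L\sqn{x^*}$, and
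\[
\norm{x_{t_*}-x^*}\le\sqrt{2\kappa_g/\omega_{t_*}}\,\norm{x^*}.
\]

It remains to bound $t_*$. We have $\sqrt{\omega_{t+1}}\ge(1+\alpha_t/2)\sqrt{\omega_t}$ and $\gamma_t\ge\max\{L/\omega_t,\nu\}$. So $\sqrt{\omega_t}$ grows by at least $\frac18$ in each iteration, and it doubles within any $\lceil8\sqrt{2\kappa_g}\rceil$ iterations. Thus $t_*=O(\sqrt{\kappa_g}\log\frac1\eps)$ is enough.
\end{proof}

\begin{proof}[Proof of \Cref{thm:net}]
The upper bounds are \Cref{lem:flood,lem:average}. The lower bound on the flooding time is \Cref{lem:network} with $r=n$. For averaging, take the network of \Cref{lem:network} with $r=1/\delta$. A protocol confined to the first $\rho$ rounds has $\one_T^\top Q\one_S=0$. Therefore
\[
\norm{Q-J}\ge\frac{\sqrt{|S||T|}}{|V|}\ge\sqrt{\frac\delta8}>\delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of \Cref{thm:main}]
The upper bound in part 2 is \Cref{lem:method}. For part 1, all nodes run \eqref{eq:ref} with $\bar g_t=\nabla f(y_t)$, obtained by one flooding per iteration. Then $D_t\ge0$ because $f$ is convex, and $D_t(y_t)=0$. So \eqref{eq:step} still holds and gives the same bound on the number of iterations.

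The lower bound in part 1 follows from part 2 with $L_l=nL_g$. For part 2 put $r=L_l/L_g$. We use two instances.

First take the network of \Cref{lem:network} with parameter $n$. Give every node the function $\frac{L_g}2\sqn x$, and add the term $-x_1$ at one node of $S$. Then $x^*\ne0$, but the memories in $T$ remain $\{0\}$ for $\Omega(\Phi(n))$ rounds. Hence $N_\cG=\Omega(\Phi(n))$.

Next take the network of \Cref{lem:network} with parameter $r$. We split Nesterov's chain function between $S$ and $T$, as in \cite{AS,scaman,YK}. For $x=(x_1,x_2,\ldots)\in\ell_2$, with the convention $x_0=1$, let
\[
\varphi_j(x)=\frac{L_g-\mu_g}8\sum_{a\ge0,\ a\equiv j\ (\mathrm{mod}\ 2)}(x_a-x_{a+1})^2+\frac{\mu_g}4\sqn x,\qquad j=0,1 .
\]
Set $f_i=\frac{|V|}{|S|}\varphi_0$ on $S$, $f_i=\frac{|V|}{|T|}\varphi_1$ on $T$, and $f_i=0$ elsewhere. Each $\varphi_j$ is $\frac{L_g}2$-smooth and $\frac{\mu_g}2$-strongly convex. So every $f_i$ is convex and $L_l$-smooth, and $f=\varphi_0+\varphi_1$ is $L_g$-smooth and $\mu_g$-strongly convex. Its minimizer is $x^*_a=\zeta^a$ with $\zeta=\frac{\sqrt{\kappa_g}-1}{\sqrt{\kappa_g}+1}$ \cite[Section 2.1.4]{nesterov}.

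The \emph{progress} of a node is the largest index of a coordinate that is nonzero on some vector of its memory, or $0$ if there is none. A local step raises progress only at a node of $S$ with even progress or at a node of $T$ with odd progress, and then by one. Suppose the maximum progress is $a$ at the start of one of the windows of \Cref{lem:network}. For it to become $a+3$ within the window, progress $a+1$ must arise in one of $S,T$ and be carried to the other, and progress $a+2$ must be carried back. One of these two directions is blocked.

So after $N$ rounds the progress of every node is at most $2N/\rho+2$. Every vector in every memory is then at distance at least $\zeta^{2N/\rho+2}\norm{x^*}$ from $x^*$. Since $\log\frac1\zeta\le4/\sqrt{\kappa_g}$ for $\kappa_g\ge4$,
\[
N_\cG\ge\rho\,\Bigl(\frac{\sqrt{\kappa_g}}8\log\frac1\eps-1\Bigr),\qquad\rho=\Omega(\Phi(r)).
\]
If $\sqrt{\kappa_g}\log\frac1\eps\ge16$, this is $\Omega(\Phi(r)\sqrt{\kappa_g}\log\frac1\eps)$. Otherwise that bound follows from the first instance, because $\Phi(r)\le\Phi(n)$.
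\end{proof}

\section{Conclusion}

With $k$ edge changes per round, a network can hold an infection to its slowest growth rate only until about $k\chi$ nodes are infected. This threshold explains why the factor $\chi\log\frac n\chi$ of \cite{YK} becomes $\chi\log(1+k)+\sqrt\chi\log n$ for $k\le n/\chi$. Within the range \eqref{eq:range} and the model of \cite{YK}, our bounds cannot be improved by more than a constant factor.

The lower bounds also apply to gossip methods that send one vector per round. The upper bounds use long messages, and we do not know how far these can be shortened. We have also used convexity of the $f_i$ to replace $\Phi(n)$ by $\Phi(L_l/L_g)$ in the cost of an iteration, and our analysis does not show whether that assumption can be dropped.

\end{document}
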